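\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\MI}{\ensuremath{\mathsf{MaxIteration}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathop{\mathbb{E}}}

\title{A Tight Quasi-Polynomial Isolation Lemma\\ for Max Value Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $K$ constituent policies, a max-following policy acts at each state as the constituent of highest value there. Hussing et al.\ showed that a regression oracle for the constituents' values suffices to compete with the \emph{worst} policy that does this approximately. Near-ties between constituents put the true max-following policy out of reach. We ask whether these near-ties survive a random perturbation of the rewards, where the noise may be shared between states so that it has a short description. We show that, however large the state space, the gaps along the max-following trajectory are with high probability at least $H^{-O(\log H/\log\log H)}$ times the noise level, for horizon $H$ and polynomially many constituents. An oracle of quasi-polynomial accuracy therefore suffices to compete with the true max-following policy. This rate is tight. With two constituents and two actions, an MDP can use the policy's own choices to measure the noise and cancel it, and then every learner needs $H^{\Omega(\log H/\log\log H)}$ samples, queries, or inverse accuracy. The same bounds on gaps hold for one step of policy iteration, although the optimal policy has inverse-polynomial gaps under the noise used in our lower bound.
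\end{abstract}

\section{Introduction}

Learning an optimal policy in a large state space is intractable in general, and can remain so when the learner is given a regression oracle \citep{gmr}. Ensembling sets a more modest goal, which is to improve on a few \emph{constituent} policies that are already available. A natural target is the \emph{max-following policy}, which at every state defers to the constituent whose value at that state is largest.

Hussing, Kearns, Roth, Sengupta and Sorrell \citep{hussing} gave an algorithm for this setting, \MI, that only needs to regress the value functions of the constituents. Its benchmark is weaker than the max-following policy. It competes with the worst policy that always defers to a constituent within $\beta$ of the maximum. Their examples explain why. When two constituents are nearly tied, an approximate oracle cannot rank them, and yet the choice between them can decide almost all of the return.

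Those examples use carefully chosen rewards. In combinatorial optimization such coincidences are fragile: by the isolation lemma, a small random perturbation separates the best solution from exponentially many competitors by an inverse-polynomial gap \citep{mvv,bv}. This suggests the following question.
\begin{quote}
\emph{Does a random perturbation of the rewards keep max-following away from near-ties, or can max-following steer itself into the few that remain?}
\end{quote}

At any fixed state, noise of size $\sigma$ leaves two actions within $\beta$ of each other with probability $O(\beta/\sigma)$. But the state reached at time $h$ is not fixed. Values look ahead, so each earlier choice of constituent is a measurement of the noise at time $h$, and the state can record the outcomes. A union bound over states or trajectories gives a gap that shrinks with the size of the state space or exponentially with the horizon. We show that the truth is quasi-polynomial, and we determine the exponent up to a constant factor.

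\subsection{Results}

We add a uniform random number in $[0,\sigma]$ to every reward. The noise is independent across time steps and actions, and may be shared among states in any prescribed way (Definition~\ref{def:noise}). Sharing is the relevant case for function approximation. Fresh noise at every state adds an independent term to the value of every state, which a regression oracle would have to memorize. Fully shared noise consists of only $H|\cA|$ numbers.

Our first result is an isolation lemma with no dependence on the state space (Theorem~\ref{thm:upper}). Let $X=HK/\varepsilon$. With probability $1-\varepsilon$, the max-following action wins at every step of the episode by at least
\[
\sigma\cdot X^{-O(\log X/\log\log X)}.
\]
Hence \MI, with its usual $HK$ queries and an oracle of quasi-polynomial accuracy, competes with the true max-following policy (Corollary~\ref{cor:learn}).

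Our second result is a matching lower bound (Theorem~\ref{thm:lower}). We construct MDPs with two actions and two constituents in which, for \emph{every} realization of fully shared noise, max-following meets $H^{1/5}$ gaps of size at most $\sigma H^{-\Omega(\log H/\log\log H)}$. Resolving one of them incorrectly costs $\Omega(H)$. This holds even for constant $\sigma$, and it yields a lower bound against all learners. If we measure a learner by the larger of its number of calls and the inverse of its oracle's error, then for constant $\sigma$, $K$ and $\varepsilon$ the smoothed complexity of competing with max-following is
\[
H^{\Theta(\log H/\log\log H)}.
\]
In particular, a polynomial guarantee like that of \citep{hussing} cannot hold for the exact benchmark, even on perturbed instances.

Both bounds on gaps also apply to one step of policy iteration, to generalized policy improvement \citep{barreto}, and to max-aggregation \citep{cheng}. Section~\ref{sec:model} locates the source of the super-polynomial rate. Gaps become inverse-polynomial if every state receives independent Gaussian noise (Theorem~\ref{thm:indep}), or if the noise is fully shared but the policy is optimal (Observation~\ref{obs:opt}).

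\subsection{Related work}

Max-following appears in the control literature as policy switching \citep{chang}. The oracle model, the approximate benchmark and \MI{} are due to \citep{hussing}, who leave open when the approximate benchmark is close to the exact one. Corollary~\ref{cor:learn} gives one such condition. A later extension to adversarial initial states \citep{adv} keeps the approximate benchmark and bounds regret from below in terms of its slack. Farahmand \citep{farahmand} derives fast rates from the assumption that small action gaps are rare. We study when an assumption of this kind is generically true along a policy's own trajectory.

The closest result we know is the tie-breaking lemma of Li, Wei, Chi and Chen \citep[Lemma 6]{li}. In a $\gamma$-discounted MDP, they show that independent noise on every state-action pair separates the optimal action at all states, with probability $1-\varepsilon$, by a gap of order $\sigma\varepsilon(1-\gamma)/(|\cS||\cA|^2)$. That bound concerns optimal values and vanishes as $|\cS|$ grows. Recent smoothed analyses of discounted and mean-payoff games \citep{ls,acl} likewise measure complexity in the size of the game graph. Christ and Yannakakis \citep{cy} prove smoothed lower bounds on the number of rounds of policy iteration which, like ours, hold for all perturbations in a range. Their model leaves zero rewards unperturbed, so a tiny gap can be built into a fixed state. In our model a tiny gap is unlikely at each fixed state, and the trajectory has to find one.

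Smoothed analysis originates with Spielman and Teng \citep{st}. Our upper bound borrows two standard devices from it: working with the leading bits of the noise \citep{bv}, and weighing a union bound against many independent small-probability events, as in the quasi-polynomial analysis of local max-cut \citep{er}. The new step is a recursion in which the number of near-ties at one scale controls the union bound at the next. Our lower bound uses Hadamard matrices to recover a vector from noisy signed sums, as in weighing designs \citep{hotelling} and reconstruction attacks \citep{dy}. The new step there is that the vector recovered in one round is the measurement noise of the next, so the gains in precision multiply.

\section{Preliminaries}

We write $[N]=\{0,\dots,N-1\}$ and take logarithms to base two. An episodic MDP is a tuple $\cM=(\cS,\cA,R,P,\mu_0,H)$ with rewards in $[0,1]$. The sets $\cS$ and $\cA$ are finite, and none of our bounds depends on $|\cS|$. We include the time in the state, so that $\cS$ is a disjoint union of layers $\cS_h$, $h\in[H]$. The expected return of a policy $\pi$ is $J(\pi)$. We are given $K\ge2$ deterministic constituents $\pi^k$, $k\in[K]$, and $V^k(s)$ is the expected reward that $\pi^k$ collects from $s$ to the end of the episode. The next two definitions follow \citep{hussing}.

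\begin{definition}[Max-following policies]
For $\beta\ge0$, the class $\Pi_\beta$ consists of the policies that at each state $s$ play $\pi^k(s)$ for some $k$ with $V^k(s)\ge\max_jV^j(s)-\beta$. The members of $\Pi_0$ are the \emph{max-following policies}.
\end{definition}

\begin{definition}[Value oracle]
Given $k$, $h$ and a distribution $\mu$ on $\cS_h$, an \emph{$\alpha$-oracle} returns a function $\hat V^k_h$ with $\E_{s\sim\mu}[(\hat V^k_h(s)-V^k(s))^2]\le\alpha$.
\end{definition}

\MI{} builds a policy $\hat\pi$ one layer at a time. At layer $h$ it queries the oracle for every $k$ on the distribution $\mu_h$ of $s_h$ under the layers already built. On $\cS_h$ it then follows a constituent that maximizes $\hat V_h^k$.

\begin{definition}[Perturbed rewards]\label{def:noise}
Fix the transitions, the constituents, base rewards $\bar R(s,a)\in[0,1-\sigma]$, and a partition of each layer into \emph{cells}. Let $\phi(s)$ be the cell of $s$. The $\sigma$-perturbed MDP has rewards
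\[
R(s,a)=\bar R(s,a)+\xi_{\phi(s),a},
\]
where the variables $\xi_{c,a}$ are independent and uniform on $[0,\sigma]$. The noise is \emph{fully shared} if each layer is a single cell, in which case we write $\xi_{h,a}$.
\end{definition}

The noise is drawn once, before learning starts. Values, returns, oracles and the classes $\Pi_\beta$ all refer to the perturbed MDP. Our upper bound uses only the following properties of max-following.

\begin{definition}[Scores and ties]\label{def:score}
A \emph{score system} of width $K$ assigns to each state $s$ a fixed nonempty set $A(s)$ of at most $K$ actions, and to each $a\in A(s)$ a score $Q(s,a;\xi)$, such that
\begin{enumerate}
\item[(i)] for $s\in\cS_h$, the difference $Q(s,a;\xi)-\xi_{\phi(s),a}$ depends only on the noise in layers after $h$;
\item[(ii)] $|Q(s,a;\xi)-Q(s,a;\xi')|\le H\|\xi-\xi'\|_\infty$.
\end{enumerate}
The number of \emph{$\beta$-ties} at $s$ is
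\[
t_\beta(s)=\Big|\Big\{a\in A(s):Q(s,a;\xi)\ge\max_{a'\in A(s)}Q(s,a';\xi)-\beta\Big\}\Big|-1 .
\]
The \emph{greedy trajectory} always plays an action of highest score, breaking exact ties in a fixed order. We write $N_\beta=\sum_ht_\beta(s_h)$ for the number of $\beta$-ties along it.
\end{definition}

Max-following is greedy for $A(s)=\{\pi^k(s):k\in[K]\}$ and $Q(s,a)=\max\{V^k(s):\pi^k(s)=a\}$. Thus a tie between constituents that play the same action is not counted. There are also score systems of width $|\cA|$ for one step of policy iteration ($Q=Q^\pi$), generalized policy improvement ($Q=\max_kQ^{\pi^k}$), and max-aggregation ($Q(s,a)=R(s,a)+\E[\max_kV^k(s')\mid s,a]$).

It is convenient to draw the randomness of the environment in advance. A \emph{scenario} $\omega$ consists of a start state from $\mu_0$ and an independent successor from $P(\cdot\mid s,a)$ for every pair $(s,a)$. No state is visited twice, so running a policy in a random scenario gives the correct trajectory distribution. In a fixed scenario, a sequence of $H$ actions determines the states visited, and we call it a \emph{path}.

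\section{\MI{} under perturbed rewards}\label{sec:upper}

We bound the number of ties one scale at a time. If the greedy trajectory has few ties at a coarse scale, then the leading bits of the noise confine it to a short list of paths. The remaining bits are independent of this list, so no path on it is likely to have many ties at a finer scale.

\begin{lemma}[Few coarse ties imply fewer fine ties]\label{lem:scale}
Fix a score system of width $K$ and a scenario. Let $\sigma/\delta$ be a positive integer, let $\eta>0$, and let $m\ge0$ and $b\ge1$ be integers. Then
\[
\Pr_\xi\big[N_{4H\delta}\le m\ \text{ and }\ N_\eta\ge b\big]\le2^m\left(\frac{HK^2\eta}{\delta}\right)^b .
\]
\end{lemma}

\begin{proof}
Let $\tilde\xi$ be $\xi$ with each coordinate rounded down to a multiple of $\delta$, and condition on $\tilde\xi$. The coordinates of $\xi$ remain independent, and each is uniform on an interval of length $\delta$.

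Call $a\in A(s)$ \emph{plausible} if $Q(s,a;\tilde\xi)\ge\max_{a'}Q(s,a';\tilde\xi)-2H\delta$, and let $d(s)\ge1$ be the number of plausible actions. By property (ii), rounding moves each score by at most $H\delta$. So the greedy action is plausible, and every plausible action has true score within $4H\delta$ of the maximum. In particular $d(s)-1\le t_{4H\delta}(s)$.

Let $\mathcal P$ be the set of paths that use only plausible actions and satisfy $\sum_h(d(s_h)-1)\le m$. This set is determined by $\tilde\xi$, and it contains the greedy trajectory whenever $N_{4H\delta}\le m$. A walk that picks a uniformly random plausible action at every step produces a given member of $\mathcal P$ with probability $\prod_h1/d(s_h)\ge2^{-m}$, because $d\le2^{d-1}$ for every integer $d\ge1$. Hence $|\mathcal P|\le2^m$.

Now fix a path in $\mathcal P$, with states $s_0,\dots,s_{H-1}$. By property (i), given the noise in layers after $h$, the scores at $s_h$ are independent and uniform on intervals of length $\delta$. If $t_\eta(s_h)\ge j\ge1$, then some action has $j$ others whose scores lie below its own by at most $\eta$. This has conditional probability at most
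\[
K\binom{K-1}{j}\Big(\frac\eta\delta\Big)^j\le\Big(\frac{K^2\eta}{\delta}\Big)^j .
\]
The counts $t_\eta(s_{h'})$ for $h'>h$ are determined by the noise on which we conditioned. Revealing the layers from last to first therefore shows that, for any nonnegative integers $j_0,\dots,j_{H-1}$ with sum $b$,
\[
\Pr\big[t_\eta(s_h)\ge j_h\text{ for all }h\ \big|\ \tilde\xi\,\big]\le(K^2\eta/\delta)^b .
\]
There are at most $H^b$ such sequences, and if $\sum_ht_\eta(s_h)\ge b$ then one of these events occurs. A union bound over the sequences and over $\mathcal P$ proves the lemma.
\end{proof}

A coarse tie costs one bit in the union bound, while a fine tie is polynomially unlikely. Refining the scale by a polynomial factor thus divides the number of ties by a logarithmic factor.

\begin{theorem}[Isolation for max-following]\label{thm:upper}
For $\varepsilon\in(0,1]$, set
\[
\ell=\Big\lceil\log\frac{2HK}{\varepsilon}\Big\rceil,\qquad r=\Big\lceil\frac{\log(HK)}{\log\ell}\Big\rceil,\qquad\beta(\varepsilon)=\sigma\,2^{-4\ell r}=\sigma\,2^{-O(\ell^2/\log\ell)} .
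\]
For every $\sigma$-perturbed MDP, every score system of width $K$ and every scenario,
\[
\Pr_\xi\big[N_{\beta(\varepsilon)}>0\big]\le\varepsilon .
\]
\end{theorem}

\begin{proof}
Let $\Lambda=2^\ell\ge2HK/\varepsilon$, and note that $\ell\ge2$. For $0\le j\le r$, let $\delta_j=\sigma\Lambda^{-4j}$, and let $E_j$ be the event $N_{4H\delta_j}<\ell^{r-j}$. The event $E_0$ always holds, since a trajectory has at most $H(K-1)<\ell^r$ ties at any scale.

For $j<r$, apply Lemma~\ref{lem:scale} with $\delta=\delta_j$, $\eta=4H\delta_{j+1}$, $b=\ell^{r-j-1}$ and $m=\ell b$. This gives
\[
\Pr[E_j\setminus E_{j+1}]\le\Lambda^b\left(\frac{4H^2K^2}{\Lambda^4}\right)^b\le\Lambda^{-b}\le\frac1\Lambda .
\]
Since $r\le HK$, the event $E_r$ fails with probability at most $r/\Lambda\le\varepsilon$. On $E_r$ there are no ties at scale $4H\delta_r\ge\beta(\varepsilon)$.
\end{proof}

At this scale the worst and the best approximate max-following policies almost coincide, and \MI{} matches all of them.

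\begin{corollary}\label{cor:learn}
Let $\varepsilon\in(0,1]$, $\beta=\beta(\varepsilon/(2H))$ and $\alpha=\varepsilon\beta^2/(8KH^2)$. In any $\sigma$-perturbed MDP, with any $\alpha$-oracle, \MI{} makes $HK$ queries and returns a policy $\hat\pi$ with
\[
\E\Big[\max_{\pi\in\Pi_\beta}\big|J(\hat\pi)-J(\pi)\big|\Big]\le\varepsilon .
\]
In particular, $\E[J(\hat\pi)]\ge\E[\max_{\pi\in\Pi_0}J(\pi)]-\varepsilon$.
\end{corollary}

\begin{proof}
Fix $\xi$ and the oracle's answers. Call a scenario \emph{good} if $N_\beta=0$ and $|\hat V_h^k(s_h)-V^k(s_h)|\le\beta/2$ for all $h$ and $k$ along the trajectory of $\hat\pi$.

At a state without $\beta$-ties, every constituent within $\beta$ of the maximum plays the greedy action. In a good scenario $\hat\pi$ always selects a constituent within $\beta$ of the maximum. By induction on $h$, both $\hat\pi$ and every $\pi\in\Pi_\beta$ then follow the greedy trajectory. Hence $|J(\hat\pi)-J(\pi)|\le H\Pr_\omega[\omega\text{ is not good}]$ for all $\pi\in\Pi_\beta$.

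The oracle was queried on the state distributions of $\hat\pi$. By Markov's inequality, the second condition for goodness fails with probability at most $HK\cdot4\alpha/\beta^2=\varepsilon/(2H)$. By Theorem~\ref{thm:upper}, the first fails with probability at most $\varepsilon/(2H)$ on average over $\xi$.
\end{proof}

\section{An MDP that cancels the noise}\label{sec:lower}

We now show that the quasi-polynomial rate is necessary, even for a powerful learner. The learner knows $\xi$ and a finite family containing the true MDP. In one \emph{call} it may sample a transition from any state-action pair, or query the oracle on any distribution. It may output any randomized, history-dependent policy.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all sufficiently large $H$ and all $\sigma\in(0,1/16]$, with $\Gamma=H^{c\log H/\log\log H}$. There is a finite family of MDPs with two actions, two constituents and fully shared noise, differing only in their transitions, such that:
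\begin{enumerate}
\item[(a)] In every member and for every $\xi\in[0,\sigma]^{H\times2}$, each max-following policy meets at least $H^{1/5}$ ties at scale $\sigma/\Gamma$, and
\[
\min_{\pi\in\Pi_{\sigma/\Gamma}}J(\pi)\le\min_{\pi\in\Pi_0}J(\pi)-H/8 .
\]
\item[(b)] For every $\alpha\in[1/\Gamma,1]$, the members can be equipped with $\alpha$-oracles so that any learner making at most $\Gamma$ calls has, on some member,
\[
\E[J(\hat\pi)]\le\E\Big[\min_{\pi\in\Pi_0}J(\pi)\Big]-H/8 .
\]
\end{enumerate}
\end{theorem}

We fix the following parameters for this section. Let $b$ be the least power of two with $b\ge\log H$. Let $r$ be the largest integer with $b^{2r}\le\sqrt H/6$, and set
\[
n=b^{2r},\qquad p=b^r,\qquad\rho=\sigma p\,(2/\sqrt p)^r .
\]
For large $H$ we have $r=\Theta(\log H/\log\log H)$ and $p>H^{1/4}/(\sqrt6\,b)\ge H^{1/5}$. Therefore $\log(\sigma/\rho)=\Theta(\log^2H/\log\log H)$, and we can choose $c$ so that
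\begin{equation}\label{eq:rho}
3\rho\le\sigma/\Gamma^2 .
\end{equation}

\subsection{Measuring the noise with comparisons}

We first describe the mechanism without reference to an MDP. Think of $z_i$ as the difference between the noise on the two actions at the $i$th decision. A comparison made at that decision can involve later coordinates of $z$, but it necessarily involves $z_i$.

\begin{definition}[Comparison scheme]
A \emph{comparison scheme} of length $n'\le n$ assigns to each word $w\in\{0,1\}^i$, $i\in[n']$, a function
\[
g_w(z)=z_i+\sum_{i<j<n}c_{w,j}z_j-\theta_w,\qquad c_{w,j}\in\{-1,0,1\},\quad\theta_w\in\mathbb R .
\]
A \emph{run} on $z\in\mathbb R^n$ is a word of length $n'$, built from the empty word by appending $1$ when $g_w(z)>0$, appending $0$ when $g_w(z)<0$, and appending either bit when $g_w(z)=0$.
\end{definition}

\begin{lemma}[Noise cancellation]\label{lem:cancel}
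There are a comparison scheme of length $n-p$ and functions $\hat z_i:\{0,1\}^{n-p}\to\mathbb R$, for $n-p\le i<n$, such that $|z_i-\hat z_i(w)|\le\rho$ for every $z\in[-\sigma,\sigma]^n$ and every run $w$ on $z$.
\end{lemma}

\begin{proof}
The scheme has $r$ stages. Let $\rho_t=\sigma p(2/\sqrt p)^t$. After $t$ stages, the unused indices are the last $n/b^t$. We maintain an estimate $\hat z$ on these indices, which is a function of the word so far, such that on every run the error $e=z-\hat z$ on these indices has Euclidean norm at most $\rho_t$. For $t=0$ we take $\hat z=0$, since $\sigma\sqrt n=\rho_0$.

Suppose $t<r$ stages are complete, and let $m=n/b^{t+1}\ge p$. Let $T$ be the last $m$ indices. Split the other $(b-1)m$ unused indices into consecutive groups $G_1,\dots,G_m$ of size $b-1$. As $m$ is a power of two, there is a Hadamard matrix $W\in\{-1,1\}^{m\times m}$ with $W^\top W=mI$. Put $y=We_T$, so that $|y_j|\le\sqrt m\rho_t$ for all $j$.

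Group $G_j$ performs a binary search for $y_j$. It starts with the interval $[x^-,x^+]=[-\sqrt m\rho_t,\sqrt m\rho_t]$. At index $i\in G_j$, with $x$ the current midpoint, it uses
\[
g_w(z)=e_i+y_j-x .
\]
This has the required form, because $\hat z$ and $x$ are functions of $w$ and all indices in $T$ exceed $i$. If the new bit is $1$ we replace $x^-$ by $x$, and otherwise we replace $x^+$ by $x$.

Let $\eta_j=\max_{i\in G_j}|e_i|$. Each step preserves the inequalities $x^--\eta_j\le y_j\le x^++\eta_j$. Since $2^{b-1}\ge H/2\ge m$, the final interval has half-length at most $\rho_t/\sqrt m$. Its midpoint $\hat y_j$ therefore satisfies $|y_j-\hat y_j|\le\eta_j+\rho_t/\sqrt m$. The groups are disjoint, so $\sum_j\eta_j^2\le\rho_t^2$, and hence $\|y-\hat y\|_2\le2\rho_t$.

At the end of the stage we replace the estimate on $T$ by $\hat z_T+W^{-1}\hat y$. Its error is $W^{-1}(y-\hat y)$, which has norm at most $2\rho_t/\sqrt m\le\rho_{t+1}$. After $r$ stages, $p$ indices remain and $\rho_r=\rho$.
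\end{proof}

The last $p$ decisions are now almost free of noise, and we use them to hide a password $u=(u_{n-p},\dots,u_{n-1})\in\{0,1\}^p$. Extend the scheme to length $n$ by setting, for $|w|=i\ge n-p$,
\begin{equation}\label{eq:password}
g_w(z)=z_i-\hat z_i+2\rho\,(2u_i-1),
\end{equation}
where $\hat z_i$ is evaluated on the first $n-p$ bits of $w$. On every run on $z\in[-\sigma,\sigma]^n$, these comparisons have the sign of $2u_i-1$ and absolute value between $\rho$ and $3\rho$. So every run ends in $u$.

Finally, clip every threshold $\theta_w$ to $[-n,n]$. The linear part of $g_w$ is at most $n\sigma<n$ in absolute value, so clipping changes no sign. It also leaves unchanged any comparison with $|g_w(z)|\le3\rho$, because then $|\theta_w|\le n\sigma+3\rho<n$.

\subsection{Making max-following run the scheme}

We build an MDP $\cM_u$ with actions $\{0,1\}$ and constituents $\pi^0,\pi^1$. An episode begins with $n$ blocks of length $L=16n+2$, which take $nL\le18n^2\le H/2$ steps. Base rewards are zero unless stated otherwise.

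\begin{itemize}
\item \emph{Forks.} For each word $w$ of length $i<n$ there is a state $F(w)$ at time $iL$. The episode starts at the fork of the empty word. At $F(w)$, constituent $\pi^k$ plays $k$, and action $a$ leads to the gate $G(wa)$.
\item \emph{Gates.} At $G(wa)$, constituent $\pi^a$ plays $1$ (\emph{leave}) and $\pi^{1-a}$ plays $0$ (\emph{stay}).
\item \emph{Corridors.} Staying at $G(wa)$ leads to a chain of $16n$ states, each paying $1/2$, and then to $F(wa)$. In the last block the corridor leads instead to the \emph{prize} if $wa$ ends in $u$, and to the \emph{sink} otherwise. The prize and the sink are chains that last to the end of the episode and pay $1/2$ and $0$ per step, respectively.
\item \emph{Branches.} Leaving at $G(wa)$ leads to one of two copies of a chain $B(wa)$ that lasts to the end of the episode. In one copy the first $16n$ states each pay $1/4$, and the other copy pays nothing. The paying copy is chosen with probability $q_{wa}$, where
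\[
q_{w0}=\frac12,\qquad q_{w1}=\frac12-\frac{\theta_w}{4n}\in\Big[\frac14,\frac34\Big].
\]
\end{itemize}
Inside the chains, the action affects neither the transition nor the base reward. Both constituents play $0$ there, with one exception: in $B(wa)$ at time $jL$, for $|w|<j<n$, both play $1$ if $c_{w,j}=2a-1$.

\begin{lemma}\label{lem:simulate}
Let $\xi\in[0,\sigma]^{H\times2}$ and $z_i=\xi_{iL,1}-\xi_{iL,0}$. Then $V^1(F(w))-V^0(F(w))=g_w(z)$ for all $w$, and every max-following policy stays at every gate.
\end{lemma}

\begin{proof}
From $F(w)$, with $|w|=i$, constituent $\pi^a$ plays $a$, leaves at the next gate, and follows $B(wa)$. The expected base rewards of the two constituents differ by $4n(q_{w1}-q_{w0})=-\theta_w$. Their noise differs by $z_i$ at time $iL$, by $c_{w,j}z_j$ at each later time $jL$ with $j<n$, and by zero at all other times. This proves the first claim.

At a gate, the constituent that stays collects base reward at least $8n$, and the one that leaves collects at most $4n$. Both play $0$ outside the $2n$ fork and gate times, so their noise differs by at most $2n\sigma<4n$.
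\end{proof}

Max-following thus selects a constituent at each fork because of the branch that the constituent would take, and then drops it at the gate. Its actions at the forks form a run of the scheme on $z$, and so it reaches the prize.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The family is $\{\cM_u:u\in\{0,1\}^p\}$. A trajectory that misses the prize has base reward at most $8n^2$. One that reaches the prize has base reward exactly $8n^2+(H-nL)/2$, where $(H-nL)/2\ge H/4$. The noise on any trajectory sums to a number in $[0,H/16]$. Hence every policy $\pi'$ satisfies
\begin{equation}\label{eq:loss}
\min_{\pi\in\Pi_0}J(\pi)-J(\pi')\ge\frac H4\Pr[\pi'\text{ misses the prize}]-\frac H{16}.
\end{equation}

\emph{Part (a).} By Lemma~\ref{lem:simulate} and \eqref{eq:rho}, at each of the last $p\ge H^{1/5}$ forks visited by a max-following policy, the constituents play different actions and their values differ by at most $3\rho\le\sigma/\Gamma$. Changing the policy's action at the last of these forks gives a member of $\Pi_{\sigma/\Gamma}$ that misses the prize. Now apply \eqref{eq:loss}.

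\emph{Part (b).} Define a reference MDP $\cM_\bot$ in the same way as $\cM_u$, with two changes. The term $2\rho(2u_i-1)$ is dropped from \eqref{eq:password}, and every corridor in the last block leads to the sink. Clipping is $1$-Lipschitz, so corresponding thresholds in $\cM_u$ and $\cM_\bot$ differ by at most $2\rho$. Fix $\xi$, and let $V_u^k$ and $V_\bot^k$ be the constituents' values in the two MDPs. The oracle for $\cM_\bot$ always returns $V_\bot^k$. The oracle for $\cM_u$ returns $V_\bot^k$ if this is an $\alpha$-accurate answer to the query, and returns $V_u^k$ otherwise.

Let $D_u$ consist of the gates and corridor states of the last block whose word ends in $u$. The sets $D_u$ are disjoint. A constituent started outside $D_u$ never enters a corridor in $D_u$, since it leaves at the gate following any fork. It also leaves at most once. Therefore $|V_u^k-V_\bot^k|\le2\rho$ outside $D_u$, and the squared error of $V_\bot^k$ under a distribution $\mu$ is at most $4\rho^2+H^2\mu(D_u)$. By \eqref{eq:rho}, $4\rho^2\le\alpha/2$. So the two oracles can answer a given query differently only if $\mu(D_u)>\alpha/(2H^2)$, which holds for at most $2H^2\Gamma$ passwords.

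Draw $u$ uniformly. Run the learner in both $\cM_\bot$ and $\cM_u$, and then execute its output for one episode, counted as at most $H$ further calls. Use the same internal randomness in the two experiments. For each call, also use a common fresh uniform variable to decide which copy of a branch is entered. The experiment in $\cM_\bot$ is independent of $u$, and the two experiments agree until one of its calls would be answered differently in $\cM_u$. For each call, the probability of this is at most
\begin{itemize}
\item $2\rho/(4n)\le\rho$ for a transition out of a gate,
\item $2^{-p}$ for a transition out of a corridor in the last block,
\item $2^{1-p}H^2\Gamma$ for an oracle query,
\end{itemize}
and it is zero for any other call. An episode in $\cM_\bot$ never reaches the prize. So the learner's policy reaches the prize in $\cM_u$ with probability at most
\[
(\Gamma+H)\big(\rho+2^{1-p}H^2\Gamma\big)\le\frac14
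\]
for large $H$, using $\rho\le\Gamma^{-2}$, $H\le\Gamma$ and $p\ge H^{1/5}$. By \eqref{eq:loss}, its expected shortfall is at least $3H/16-H/16=H/8$. This holds for every $\xi$. Averaging over $\xi$ and then fixing a suitable $u$ completes the proof.
\end{proof}

\section{Other perturbations and other policies}\label{sec:model}

The construction above measures the noise at a future time before it has decided which state to occupy at that time. This is useful only because the noise is shared. The next result confirms that sharing is what makes the gaps super-polynomially small. It concerns gaps alone, so we drop the requirement that rewards lie in $[0,1]$.

\begin{theorem}[Independent noise gives polynomial gaps]\label{thm:indep}
Suppose that every state is its own cell and the $\xi_{s,a}$ are independent $\mathcal N(0,\sigma^2)$ variables. Then in every scenario, max-following satisfies $\Pr_\xi[N_\beta>0]\le K^3H^2\beta/\sigma$.
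\end{theorem}

The proof is in Appendix~\ref{app:proofs}. The change from uniform to Gaussian noise does not account for the contrast with Theorem~\ref{thm:lower}. The ties in that theorem occur whenever $|\xi_{h,1}-\xi_{h,0}|\le\sigma$ for all $h$. This holds with high probability for fully shared Gaussian noise of standard deviation $\sigma/\log H$.

\begin{observation}
Noise that is also shared across time need not remove exact ties.
\end{observation}

Take $H=2$, one state per layer and zero base rewards, and let the constituents play the action sequences $(0,1)$ and $(1,0)$. If the noise depends only on the action, both have initial value $\xi_0+\xi_1$. Theorem~\ref{thm:upper} therefore needs some independence between layers.

\begin{observation}
The rate in Theorem~\ref{thm:upper} is also tight for one step of policy iteration, for generalized policy improvement, and for max-aggregation.
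\end{observation}

In $\cM_u$, let $\pi$ play $0$ at forks, leave at every gate, and agree with the constituents elsewhere. The calculation in Lemma~\ref{lem:simulate} gives $Q^\pi(F(w),1)-Q^\pi(F(w),0)=g_w(z)$, and shows that staying is greedy at every gate. The greedy policy for $Q^\pi$ therefore runs the scheme and meets $p$ gaps of size at most $3\rho$. With $\pi$ as the only constituent, the other two rules coincide with this greedy policy.

\begin{observation}\label{obs:opt}
Under fully shared noise, an optimal policy meets a $\beta$-tie of $Q^*$ with probability at most $4H|\cA|\beta/\sigma$.
\end{observation}

This is a version of the classical isolation lemma \citep{mvv,bv}, included for comparison and proved in Appendix~\ref{app:proofs}. On the same MDP, then, the first iterate of policy iteration can meet super-polynomially small gaps for every perturbation, while the last iterate almost never does. The proof uses the convexity of the optimal return as a function of the rewards. The return of max-following has no such property, since it need not collect the rewards on which its choices were based.

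\section{Conclusion}

Random reward perturbation does keep max-following away from near-ties, uniformly over state spaces, but only at scale $H^{-\Theta(\log H/\log\log H)}$. An oracle of that accuracy lets \MI{} compete with the true max-following policy, and no learner can do so with polynomial resources. The same trade-off drives both bounds: each polynomial gain in precision divides the number of available near-ties by a logarithmic factor.

\paragraph{Limitations and Future Work}
Our bounds do not determine the constant in the exponent. For max-following we assume deterministic constituents. With randomized constituents, ties would have to be weighted by the distance between action distributions. Corollary~\ref{cor:learn} compares against the max-following policy of the perturbed MDP, whose return can differ greatly from that of the unperturbed one. Finally, we perturb only rewards, and the lower bound uses finely tuned transition probabilities. It would be interesting to know whether an MDP can also cancel a low-dimensional perturbation of its dynamics.

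\appendix
\section{Additional Proofs}\label{app:proofs}

The first proof rests on a principle familiar from adaptive sensing \citep{acd}: a few linear measurements, even adaptive ones, cannot be informative about many independent coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Fix a time $h$ and two constituents $k\ne k'$. Condition on the noise outside layer $h$, and let $Z\sim\mathcal N(0,\sigma^2I)$ be the noise in layer $h$. Let $D$ be the set of states in $\cS_h$ at which $\pi^k$ and $\pi^{k'}$ play different actions. For $s\in D$,
\[
\Delta_s:=V^k(s)-V^{k'}(s)=\sqrt2\,\langle v_s,Z\rangle+\kappa_s,
\]
where $\kappa_s$ is a constant and $v_s$ is a unit vector supported on two coordinates belonging to $s$. In particular, the vectors $v_s$ are orthonormal.

Every constituent value is an affine function of $Z$. The state $s_h$ is found by evaluating the $K$ values at $s_0,\dots,s_{h-1}$ in turn, which amounts to $Kh$ adaptively chosen linear measurements of $Z$. Append one more measurement, along $v_{s_h}$ if $s_h\in D$ and along the zero vector otherwise. There are at most $KH$ measurements in total.

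Let $P_i$ be the orthogonal projection onto the span of the first $i$ measurement vectors, with $P_0=0$. It is determined by the first $i-1$ outcomes. By induction on $i$, the conditional law of $Z$ given the first $i$ outcomes is Gaussian with covariance $\sigma^2(I-P_i)$.

Say that $s\in D$ is \emph{exposed at step $i$} if $\|P_{i-1}v_s\|^2\le1/2<\|P_iv_s\|^2$. This event is determined by the first $i-1$ outcomes. On it, the conditional variance of $\Delta_s$ given those outcomes is at least $\sigma^2$, so $|\Delta_s|\le\beta$ has conditional probability at most $2\beta/(\sqrt{2\pi}\sigma)\le\beta/\sigma$. Each state is exposed at most once. Since $\sum_s\|P_iv_s\|^2\le\operatorname{rank}P_i\le KH$, at most $2KH$ states are ever exposed. Summing over $s$ and $i$, the probability that some exposed state has $|\Delta_s|\le\beta$ is at most $2KH\beta/\sigma$.

If $s_h\in D$, then the last measurement ensures that $s_h$ is exposed at some step. Moreover, a $\beta$-tie at $s_h$ yields two constituents that play different actions and have values within $\beta$. A union bound over the $H$ times and the $\binom K2$ pairs completes the proof.
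\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:opt}]
Fix $h$, $a$, and all of the noise except $x=\xi_{h,a}$. Let $f(x)$ be the optimal return, defined for all real $x$. It is a maximum of affine functions with slopes in $[0,1]$.

Let $\pi$ be greedy for $Q^*$ at the value $x$, and let $d$ be the probability that it plays $a$ at time $h$. Let $U\subseteq\cS_h$ be the set of states at which $\pi$ does not play $a$ but $Q^*(s,a)\ge V^*(s)-\beta$, and let $\nu(x)$ be the probability that $\pi$ visits $U$. Running $\pi$ shows that $f(x-2\beta)\ge f(x)-2\beta d$. Running the policy that plays $a$ on $U$ and agrees with $\pi$ elsewhere shows that $f(x+2\beta)\ge f(x)+2\beta d+\beta\nu(x)$. Thus
\[
\beta\nu(x)\le f(x+2\beta)-2f(x)+f(x-2\beta).
\]
The right side is nonnegative. Its integral over $\mathbb R$ is $(2\beta)^2$ times the total increase in the slope of $f$, and so is at most $4\beta^2$. Since $x$ has density at most $1/\sigma$, we obtain $\E[\nu(x)]\le4\beta/\sigma$. Summing over $h$ and $a$ gives the claim.
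\end{proof}

\end{document}
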